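# The cost of unknown operator smoothness in the adaptive discretization of Tikhonov–Phillips regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Galerkin coefficients in a fixed basis are needed to solve an ill-posed equation $Ax=y$ when only a lower bound $r_0$ for the smoothness $r$ of $A$ is known. The solution satisfies a source condition of order $\nu\le 1/2$, and the method must have optimal accuracy for all operators of smoothness $r_0$.

For known $\nu$, the optimal deterministic cost on operators of smoothness $r$ has the order of the geometric mean of the costs for known $r_0$ and for known $r$. We also find the optimal cost exponent when $\nu$ is unknown. If $r_0$ is at least half the space dimension, we find it for randomized methods as well. In that case, for known $\nu$, randomization reduces the price of not knowing $r$ to a logarithmic factor precisely when $r$ lies in an explicit interval above $r_0$.

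## 1 Introduction

We consider a linear equation of the first kind

$$Ax=y,\qquad \|y-y^\delta\|\le\delta, \tag{1}$$

whose solution satisfies $x^\dagger=(A^*A)^\nu v$ with $0<\nu\le 1/2$. The best possible order of accuracy is $\delta^{2\nu/(2\nu+1)}$. Cost is measured by the number $card(IP)$ of scalar products $(\varphi_k,A\varphi_m)$ and $(\varphi_k,y^\delta)$ that are evaluated. Arithmetic operations are not counted.

Suppose that spaces of dimension $2^{sj}$ approximate $A$ and $A^*$ with order $2^{-rj}$. For known $\nu$, the projection method of Plato and Vainikko [9] attains the optimal accuracy with

$$card(IP)\sim\delta^{-2s/(r(2\nu+1))}. \tag{2}$$

Hyperbolic crosses were introduced for (1) by Pereverzev [7], and the optimal choice of a fixed index set was studied in [8]. Maaß, Pereverzev, Ramlau and Solodky [6] coupled the cross to the discrepancy principle. Without knowing $\nu$, they obtained

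$$card(IP)\le c\,\delta^{-2s(\nu+1)/(r(2\nu+1))}\log^{2+s/r}(1/\delta). \tag{3}$$

Erb and Semenova [4] obtained the same exponent for semiiterative methods.

All these schemes take $r$ as an input. The scheme of [6] adapts to the smoothness of the solution, and it is natural to ask whether it can adapt to that of the operator too. This is a different problem. The discrepancy reveals a wrong guess of $\nu$, whereas a wrong guess of $r$ may show only in coefficients that were never computed.

We therefore assume that only $r\ge r_0$ and $\nu\ge\nu_0$ are known. We require optimal accuracy on every such equation and ask for the cost on those of smoothness $(r,\nu)$. The answer is $\delta^{-\kappa}$, where $\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}$ and

$$\kappa_1=\frac{2s}{r(2\nu+1)},\quad 
\kappa_2=\frac{s\,(1+r/r_0)}{(2\nu+1)r+\theta s},\quad 
\kappa_3=\frac{s}{2\nu_0+1}\left(\frac1{r_0}+\frac{2\nu_0}{2\nu r+\theta s}\right). \tag{4}$$

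Here $\theta=0$ for deterministic methods and $\theta=1/2$ for randomized methods. The last fraction is read as zero if $\nu_0=0$.

The upper bound (Theorem 2) holds up to logarithmic factors, and in the randomized case it needs $r_0\ge s/2$. The lower bound (Theorem 3) loses an arbitrarily small power of $\delta$ if $\nu_0=0$. For deterministic methods and $\nu=\nu_0>0$, the bounds agree up to constants (Theorem 1). The value of $\kappa$ is always smaller than the exponent that (3) gives for $r_0$.

The method solves a small regularized system and then uses the arms of a cross to verify the result. The randomized version reads a smaller cross and inspects the rest of the matrix by sampling.

Several ideas come from elsewhere. A posteriori estimates were used to discretize Tikhonov functionals in [5]. Sampling by squared coordinates appears in [2]. The observation that a sample controls a matrix apart from a few exceptional rows is central to [3]. Guaranteeing accuracy on a large class while measuring performance on easier inputs is familiar from integration [1] and from adaptive confidence sets [10], where a limited range of adaptation also occurs. We know of no earlier result on this question for the operator in (1).

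## 2 Notation and standing assumptions

Let $H$ be a real Hilbert space with orthonormal basis $\varphi_1,\varphi_2,\dots$. Let $V_0\subset V_1\subset\dots$ be spanned by initial segments of this basis, with $\dim V_j\sim2^{sj}$. We write $P_j$ for the orthogonal projection onto $V_j$, and put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$.

Fix $r_0>0$ and $\nu_0\in[0,1/2]$. For $r\ge r_0$ and $\gamma\ge1$ put

$$t_j=2^{-r_0j},\qquad h_j=\min\{t_j,\gamma2^{-rj}\}.$$

The class $\Phi^{r,\nu}_\gamma$ consists of the equations (1) with $x^\dagger=(A^*A)^\nu v$, $\|v\|\le1$, and

$$\|(I-P_{j-1})A\|\le h_j,\qquad \|A(I-P_{j-1})\|\le h_j,\qquad j\ge0. \tag{5}$$

The class shrinks as $r$ or $\nu$ grows. For $r=r_0$ it does not depend on $\gamma$, and we write $\Phi^{r_0,\nu}$. Smoothness is expressed through approximation as in [4], and the known constants have been scaled to one. The assumptions of [6] imply (5) after such a scaling.

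A method reads scalar products one after another. Each choice may depend on the values already read and, for a randomized method, on random bits. For randomized methods $card(IP)$ denotes the expected number.

We call a method *reliable* if, for every positive $\nu\in[\nu_0,1/2]$, its error on $\Phi^{r_0,\nu}$ is at most $K_\nu\delta^{2\nu/(2\nu+1)}$ for all small $\delta$. A randomized method must achieve this with probability at least $2/3$ on each equation. The method knows $\delta$, $r_0$ and $\nu_0$, but not $r$, $\gamma$ or $\nu$. Throughout, $\delta$ is assumed to be sufficiently small.

We abbreviate

$$p=2\nu,\quad p_0=2\nu_0,\quad a=r/s,\quad a_0=r_0/s,\quad \sigma_p=\delta^{1/(1+p)}.$$

The optimal accuracy is then $\sigma_p^p$. The interpolation inequality gives

$$|(x^\dagger,w)|\le\|Aw\|^p\|w\|^{1-p},\qquad w\in H, \tag{6}$$

and the choice $w=(I-P_{j-1})x^\dagger$ shows that

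$$\|(I-P_{j-1})x^\dagger\|\le h_j^p. \tag{7}$$

Let $l(h,p)$ be the least $l\ge0$ with $h_{l+1}\le\sigma_p/32$, and put $n=l(t,p_0)$. For $p\ge p_0$ we have $l(h,p)\le n$ and

$$h_j>\sigma_p/32,\qquad j\le l(h,p). \tag{8}$$

## 3 The discrepancy principle with an a posteriori level of discretization

Put

$$A_l=P_lAP_l,\qquad x_{\alpha,l}=(A_l^*A_l+\alpha I)^{-1}A_l^*y^\delta,\qquad \Delta_l(\alpha)=\|P_ly^\delta-A_lx_{\alpha,l}\|.$$

The first lemma is a variant of the estimate in [9], with explicit constants.

**Lemma 1** *Let (1) belong to $\Phi^{r,\nu}_\gamma$, $0\le\nu\le1/2$, and let $l\ge l(h,p)$. Then:*

*(i) $\|P_ly^\delta-A_lx^\dagger\|\le2\delta$.*

*(ii) If $\|P_ly^\delta\|\le16\delta$, then $\|x^\dagger\|\le8\sigma_p^p$.*

*(iii) If $3\delta\le\Delta_l(\alpha)\le16\delta$, then $\|x^\dagger-x_{\alpha,l}\|\le8\sigma_p^p$ and $\sqrt\alpha\ge\sigma_p/4$.*

**Proof.** By (5) and (7), $\|A(I-P_l)x^\dagger\|\le\sigma_p^{1+p}=\delta$. This gives (i).

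For (iii), put $e=x^\dagger-x_{\alpha,l}$ and $\|e\|=\zeta\sigma_p^p$. Comparing the Tikhonov functional at $x_{\alpha,l}$ and at $x^\dagger$, we obtain

$$5\delta^2/\alpha+\|e\|^2\le2(x^\dagger,e).$$

We have $\|A_le\|\le18\delta$ and $\|A-A_l\|\le\sigma_p$, so $\|Ae\|\le(18+\zeta)\delta$. By (6), the right-hand side above is at most $2(18+\zeta)\sigma_p^{2p}$. Hence $\zeta^2\le2(18+\zeta)$ and $\zeta\le8$. It follows that $5\delta^2/\alpha\le52\sigma_p^{2p}$, which gives the bound on $\alpha$.

For (ii), apply the same estimate to $e=x^\dagger$, for which $\|e\|^2=(x^\dagger,e)$. ∎

To verify a solution computed on a low level, we use the augmented form of the Tikhonov equation. On $H\times H$, where $P_j$ and $Q_j$ act on both components, let

$$S=\begin{pmatrix}0&-A_n^*\\ A_n&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\ P_ny^\delta\end{pmatrix}.$$

Since $S^*=-S$, we have $\|(\beta+S)w\|\ge\beta\|w\|$ for $\beta>0$.

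For $l\le n$, choose $\alpha$ with $\Delta_l(\alpha)=8\delta$, if there is one, and put $\beta=\sqrt\alpha$. The *trial pair* of level $l$ is

$$z=(x,u),\qquad x=x_{\alpha,l},\qquad u=(P_ly^\delta-A_lx)/\beta.$$

It lies in $V_l\times V_l$ and satisfies $P_l\big(b-(\beta+S)z\big)=0$ and $\beta\|u\|=8\delta$.

**Lemma 2** *Let $\nu_0\le\nu\le1/2$ and $\|P_ny^\delta\|>16\delta$.*

*(a) Let (1) belong to $\Phi^{r_0,\nu}$, and let $z=(x,u)$ be a trial pair of any level. If some $z'$ satisfies*

$$\beta\|z-z'\|+\|b-(\beta+S)z'\|\le5\delta, \tag{9}$$

*then $\|x^\dagger-x\|\le28\sigma_p^p$.*

*(b) Let (1) belong to $\Phi^{r,\nu}_\gamma$. Then the trial pair of level $l=l(h,p)$ exists and satisfies $\|b-(\beta+S)z\|\le3\delta$. Moreover, with $c_1=2^{15}$,*

$$(h_j+\beta)\|Q_jz\|\le c_1h_j^{1+p},\qquad j\le l. \tag{10}$$

**Proof.** (a) The solution of $(\beta+S)z_\alpha=b$ is

$$z_\alpha=\big(x_{\alpha,n},\,(P_ny^\delta-A_nx_{\alpha,n})/\beta\big).$$

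By (9), $\beta\|z-z_\alpha\|\le5\delta$. Comparing second components gives $3\delta\le\Delta_n(\alpha)\le13\delta$. Lemma 1, applied on level $n$ with $r=r_0$, now yields

$$\|x^\dagger-x\|\le8\sigma_p^p+5\delta/\beta\le28\sigma_p^p.$$

(b) Suppose $\|P_ly^\delta\|\le8\delta$. Then Lemma 1(ii) gives $\|(I-P_l)y^\delta\|\le\delta+\delta/4$, which contradicts $\|P_ny^\delta\|>16\delta$.

So the continuous function $\Delta_l$ runs from a limit not exceeding $2\delta$ to a limit above $8\delta$, and the trial pair exists. Lemma 1 gives $\|x^\dagger-x\|\le8\sigma_p^p$ and $\beta\ge\sigma_p/4$. The two components of the residual satisfy

$$\|(P_n-P_l)A^*u\|\le\frac{\sigma_p}{32}\cdot\frac{8\delta}{\beta}\le\delta,\qquad 
\|(P_n-P_l)(y^\delta-Ax)\|\le\delta+\frac{\sigma_p}{32}\cdot 8\sigma_p^p\le2\delta.$$

By (7) and (8), $\|Q_jz\|\le h_j^p+40\sigma_p^p\le1281h_j^p$. This proves (10) if $\beta\le h_j$.

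If $\beta>h_j$, then $\beta\|Q_jx\|=\|Q_jA^*u\|\le8\delta$. Hence $\beta\|Q_jz\|\le16\delta\le2^{14}h_j^{1+p}$ by (8), and (10) follows again. ∎

This leads to a first method. Return $0$ if $\|P_ny^\delta\|\le16\delta$. Otherwise, for $l=0,1,\dots$, read the cross formed by $P_nAP_l$ and $P_lAP_n$. Stop at the first trial pair with $\|b-(\beta+S)z\|\le3\delta$, and return $x$.

**Theorem 1** *This deterministic method is reliable. For $\nu=\nu_0>0$ and every $r\ge r_0$, $\gamma\ge1$, its cost on $\Phi^{r,\nu}_\gamma$ satisfies*

$$card(IP)\le C\,\delta^{-\frac{s}{2\nu+1}\left(\frac1{r_0}+\frac1r\right)}. \tag{11}$$

**Proof.** By Lemma 2(b), the method stops at a level $l\le l(h,p_0)$. Its error is bounded by Lemma 1(ii), or by Lemma 2(a) with $z'=z$. It reads $O(2^{sn}2^{sl})$ scalar products, and (8) gives (11). ∎

## 4 An adaptive cross with random inspection

The arms of this cross can be shortened where $z$ is small, and parts of them need only be sampled. Sampling cannot exclude a few large coefficients. The next lemma describes what it does establish.

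**Lemma 3** *Select the columns $f_k$ of a matrix $F$ independently with probabilities $\pi_k>0$. Suppose that, with probability at least $\delta$, the selected columns form a matrix of norm at most $h$. Then there is an index set $B$, on which $\pi_k<1$, such that*

$$\sum_{k\in B}\pi_k\le8\ln(1/\delta),\qquad \|Fw\|^2\le2h^2\sum_kw_k^2/\pi_k\quad\text{for all }w\text{ vanishing on }B.$$

**Proof.** Let $\mathcal E$ be the event in question, and let $q_k$ be the conditional probability, given $\mathcal E$, that column $k$ is selected. Averaging over $\mathcal E$ gives $\sum_kq_kf_kf_k^{\mathsf T}\le h^2I$. With $B=\{k:q_k<\pi_k/2\}$, this implies the bound on $Fw$. If $\pi_k=1$, then $q_k=1$ and $k\notin B$.

Let $X$ be the number of selected indices in $B$, and put $\mu=\sum_B\pi_k$. By Jensen's inequality and independence,

$$e^{-\mu/2}\le\mathbb E(e^{-X}\mid\mathcal E)\le\delta^{-1}e^{-(1-1/e)\mu}.$$

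Therefore $\mu\le8\ln(1/\delta)$. ∎

Put $L=\lceil\ln(1/\delta)\rceil$ and $\Lambda=128c_1^2L(n+1)^6$. A *hypothesis* is a pair $(r,p)$ with

$$r\in r_0+\{0,1/L,2/L,\dots,L\},\qquad p\in\big(p_0+\{0,1/L,2/L,\dots\}\big)\cap[0,1].$$

It is *true* if (1) belongs to $\Phi^{r,p/2}_L$. While a hypothesis is being tested, $h_j$ is formed with its $r$ and with $\gamma=L$.

A *block* is a matrix $Q_iSQ_j$ with $j\le l<i\le n$. Each of its columns is part of a row or a column of the Galerkin matrix, and costs $O(2^{si})$ scalar products. The algorithm is as follows.

1. Given data: $\delta$, $r_0$, $\nu_0$ and $\theta\in\{0,1/2\}$.

2. Initialization: read $P_ny^\delta$, and return $0$ if its norm is at most $16\delta$.

3. Test the hypotheses in the order of increasing $\kappa$:

   (a) Put $l=l(h,p)$, read $A_l$ and compute the trial pair $z=(x,u)$. Reject if it does not exist, if (10) fails, or if $\|P_lSQ_j\|>h_j$ for some $j\le l$.

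   (b) Put $g_i=t_i$ if $\theta=0$, and $g_i=h_i$ if $\theta=1/2$. Read all blocks with
   $$\mu_{ij}:=\Lambda g_i^2h_j^{2p}/\delta^2\ge1.$$
   Call their index set $\Gamma$, and put $S_\Gamma=P_lSP_l+\sum_\Gamma Q_iSQ_j$. Reject if one of these blocks has norm above $h_i$, or if $\|b-(\beta+S_\Gamma)z\|>4\delta$.

   (c) If $\theta=1/2$, inspect each remaining block. Read its columns independently with probabilities
   $$\pi_{ik}=\min\left\{1,\ \mu_{ij}+\Lambda\,\frac{z_k^2}{\|Q_jz\|^2}\,\frac{\min\{t_i,h_j\}^2h_j^{2p}}{\delta^2}\right\}, \tag{12}$$
   where $z_k$ is the coordinate of $z$ belonging to column $k$, and $0/0=0$. Reject if the columns read from some block form a matrix of norm above $h_i$.

   (d) If the hypothesis has not been rejected, accept it, return $x$ and stop.

The inner minimum in (12) reflects a saturation effect. A hidden coefficient may be as large as $t_i$. However, the coordinate of $z$ on which it acts can be deleted, at a price governed by $h_j$.

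**Lemma 4** *Let (1) belong to $\Phi^{r_0,\nu_0}$. A true hypothesis is never rejected. For any hypothesis whose trial pair admits no $z'$ with (9), the probability of acceptance is $0$ if $\theta=0$ and at most $\delta$ if $\theta=1/2$.*

**Proof.** Put

$$\delta_1=c_1\delta\sqrt{8L/\Lambda}=\frac{\delta}{4(n+1)^3}.$$

There are at most $(n+1)^2$ blocks. Whenever (10) holds, every block outside $\Gamma$ satisfies

$$g_i\|Q_jz\|\le c_1\delta/\sqrt\Lambda\le\delta_1. \tag{13}$$

Suppose the hypothesis is true. All norm tests are passed by (5), and Lemma 2(b) applies. Since $\|Q_iS\|\le h_i\le g_i$, (13) gives $\|(S-S_\Gamma)z\|\le\delta$. So the residual test in (b) is passed as well.

Now consider any hypothesis that passes (a) and (b). These steps involve no randomness. If $\theta=0$, then $\|Q_iS\|\le t_i=g_i$, and (13) shows that (9) holds with $z'=z$.

Let $\theta=1/2$. We may assume that every block passes its inspection with probability at least $\delta$, since otherwise there is nothing to prove. Lemma 3 then provides a set $B_{ij}$ for each block outside $\Gamma$. Write $z_B$ for the restriction of $z$ to an index set $B$. On $B_{ij}$ we have $\pi_{ik}<1$. Summing (12) over $B_{ij}$ and using (10), we find

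$$\min\{t_i,h_j\}\,\|z_{B_{ij}}\|\le\delta_1\frac{h_j}{h_j+\beta}. \tag{14}$$

Let $B$ be the union of those $B_{ij}$ for which $t_i>h_j$, and put $z'=z-z_B$. By (14),

$$(h_j+\beta)\|Q_jz_B\|\le(n+1)\delta_1.$$

The norm tests in (a) and (b) give $\|S_\Gamma Q_j\|\le(n+1)h_j$. Summing over $j$, we obtain

$$\beta\|z_B\|\le(n+1)^2\delta_1,\qquad \|(\beta+S_\Gamma)z_B\|\le(n+1)^3\delta_1. \tag{15}$$

For a block outside $\Gamma$, split $Q_jz'$ into its parts off and on $B_{ij}$. Since $\pi_{ik}\ge\mu_{ij}$, Lemma 3 bounds the image of the first part by

$$\sqrt2\,h_i\|Q_jz\|/\sqrt{\mu_{ij}}\le\sqrt2\,c_1\delta/\sqrt\Lambda\le\delta_1.$$

The second part vanishes if $t_i>h_j$. Otherwise its image has norm at most $t_i\|z_{B_{ij}}\|\le\delta_1$, by (14). Thus $\|Q_iSQ_jz'\|\le2\delta_1$.

Finally,

$$b-(\beta+S)z'=\big[b-(\beta+S_\Gamma)z\big]+(\beta+S_\Gamma)z_B-\sum_{(i,j)\notin\Gamma}Q_iSQ_jz'.$$

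Together with (15), this bounds the left-hand side of (9) by $4\delta+4(n+1)^3\delta_1=5\delta$. ∎

## 5 Complexity of adaptation

**Theorem 2** *Let $\theta=0$, or let $\theta=1/2$ and $r_0\ge s/2$. The algorithm of Section 4 is reliable, with $K_\nu=28$. For every $r\ge r_0$, $\gamma\ge1$ and positive $\nu\in[\nu_0,1/2]$, its cost on $\Phi^{r,\nu}_\gamma$ satisfies*

$$card(IP)\le C\,\delta^{-\kappa}\log^\lambda(1/\delta),$$

*where $\kappa$ is given by (4) and $\lambda$ depends only on $s$ and $r_0$.*

**Proof.** The hypothesis $(r_0,p_0)$ is true, so the algorithm returns an answer. There are $O(L^3)$ hypotheses. By Lemmas 1(ii), 2(a) and 4, the error is at most $28\sigma_p^p$. This holds always if $\theta=0$, and with probability $1-O(L^3\delta)$ if $\theta=1/2$.

We next show that testing one hypothesis costs $\lessapprox\delta^{-\kappa}$, with $\kappa$ evaluated at that hypothesis. The sign $\lessapprox$ allows a constant times a power of $L$, uniformly over all hypotheses. Note that $n\lessapprox1$ and $\Lambda\lessapprox1$.

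Write $N=2^{si}$ and $J=2^{sj}$, so that $t_i=N^{-a_0}$ and $h_j\le LJ^{-a}$. By (8),

$$N^{a_0}\lessapprox\sigma_{p_0}^{-1},\qquad J^a\lessapprox\sigma_p^{-1}. \tag{16}$$

Hence the data cost $\lessapprox\delta^{-\kappa_3}$, and $A_l$ costs $\lessapprox\sigma_p^{-2/a}=\delta^{-\kappa_1}$.

Let $\theta=1/2$. A block in $\Gamma$, or the first summand in (12), costs $O(NJ\min\{1,\mu_{ij}\})$. Since $a\ge1/2$, we have $\min\{1,\mu_{ij}\}\le\mu_{ij}^{1/(2a)}$. So this cost is

$$\lessapprox J^{1-p}\delta^{-1/a}\lessapprox\delta^{-\kappa_1}.$$

The second summand in (12) costs $\lessapprox NY$, where

$$Y=\min\big\{J,\ \min\{t_i,h_j\}^2h_j^{2p}/\delta^2\big\}.$$

From $h_j\le LY^{-a}$ we deduce

$$N^{a_0}Y^{pa+\theta}\lessapprox\delta^{-1},\qquad Y^{(1+p)a+\theta}\lessapprox\delta^{-1}. \tag{17}$$

If $\theta=0$, a block in $\Gamma$ costs $O(NY)$ with $Y=J$. Then (17) holds again, by (16) and the definition of $\Gamma$.

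It remains to estimate $NY$. If $a_0\ge pa+\theta$, the two inequalities in (17) give

$$NY\lessapprox\delta^{-1/a_0}\,Y^{1-(pa+\theta)/a_0}\lessapprox\delta^{-\kappa_2}.$$

If $a_0<pa+\theta$, the first inequalities in (17) and (16) give

$$NY\lessapprox\delta^{-1/(pa+\theta)}\,N^{1-a_0/(pa+\theta)}\lessapprox\delta^{-\kappa_3}.$$

Summation over the blocks proves the claim for one hypothesis.

Now let (1) belong to $\Phi^{r,\nu}_\gamma$. For small $\delta$, rounding $(r,p)$ down to the grid gives a true hypothesis. Its exponent is at most $\kappa+O(1/L)$, and $\delta^{-O(1/L)}=O(1)$. This hypothesis cannot be rejected, and those tested before it have no larger exponent. ∎

**Theorem 3** *Let $r\ge r_0$, $\gamma\ge1$ and $0<\nu_0\le\nu\le1/2$. For every reliable method there is $c>0$ such that, for all small $\delta$, some equation in $\Phi^{r,\nu}_\gamma$ requires*

$$card(IP)\ge c\,\delta^{-\kappa}.$$

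*Here $\theta=0$ if the method is deterministic, and $\theta=1/2$ if it is randomized. If $\nu_0=0<\nu$, the same holds with any smaller exponent in place of $\kappa$.*

**Proof.** The last assertion follows from the first by letting $\nu_0\downarrow0$. Put $K=\max\{1,K_\nu,K_{\nu_0}\}$. We use exact data, which the method may know completely, and we write $(f\otimes g)x=(x,g)f$.

*The exponents $\kappa_2$ and $\kappa_3$.* Let $p'\in\{p_0,p\}$, and define $\omega$ by $\omega^{p'}=20K\sigma_{p'}^{p'}$. For a level $j$ put

$$J=\lfloor\dim V_j/4\rfloor,\qquad \tau=2^{-rj}/4.$$

Let $q=\lceil J/2\rceil$ if $\theta=0$, and $q=1$ if $\theta=1/2$. We shall choose $j$ and a number $\varepsilon$ such that

$$\omega\le\varepsilon\le\tau,\qquad J^\theta\omega^{1+p'}\le\varepsilon\tau^p. \tag{18}$$

With $\eta=\omega/\varepsilon$ and $\xi=\eta\,\omega^{p'}/(8\sqrt q)$, define

$$A^0=\tau\sum_{m=1}^J\varphi_m\otimes(\varphi_m+\eta\varphi_{J+m}),\qquad x^0=\xi\sum_{m=1}^J(\varphi_m+\eta\varphi_{J+m}),\qquad y=A^0x^0.$$

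The nonzero singular values of $A^0$ lie in $[\tau,\sqrt2\tau]$. For the exponents $p$ and $p'$, the source element of $x^0$ has norm at most $\sqrt{2J}\,\xi\tau^{-p}$, which is at most $1/2$ by (18). Also $A^0=P_jA^0P_j$ and $\|A^0\|\le2^{-rj}/2$. So this equation belongs to $\Phi^{r,\nu}_\gamma$.

Let $i$ be the largest level with $t_i\ge2\varepsilon$. Then $i\ge j$, and

$$N:=\dim V_i-J\ge3J,\qquad N\sim\varepsilon^{-1/a_0}.$$

Consider the $NJ$ matrix positions in rows $J+1,\dots,J+N$ and columns $1,\dots,J$. Choose $q$ of them, in distinct rows and distinct columns. Let $A^1$ arise from $A^0$ by putting $\varepsilon$ in these positions. The perturbation has norm $\varepsilon\le t_i/2$, so $A^1$ satisfies (5) with $r=r_0$.

The operator $A^1$ is an orthogonal sum of small blocks. For each chosen column $m$ the block is

$$\begin{pmatrix}\tau&\tau\eta\\ \varepsilon&0\end{pmatrix}.$$

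Its determinant has modulus $\tau\omega$ and its norm is at most $2\tau$. Its least singular value is therefore at least $\omega/2$.

The minimum norm solution $x^1$ of $A^1x=y$ arises from $x^0$ by replacing each chosen summand with $\xi(\eta+\eta^{-1})\varphi_{J+m}$. For the exponent $p'$, these summands contribute at most

$$2\sqrt q\,\xi\eta^{-1}(2/\omega)^{p'}\le1/2$$

to the norm of the source element. Hence both equations belong to $\Phi^{r_0,p'/2}$. On the other hand,

$$\|x^1-x^0\|\ge\sqrt q\,\xi/\eta=\omega^{p'}/8>2K\sigma_{p'}^{p'}.$$

No output is accurate enough for both equations.

Suppose a deterministic method reads fewer than $NJ/4$ of these positions on input $A^0$. Then more than $J/2$ columns have more than $N/2\ge J$ unread positions each. We can therefore choose $q$ unread positions in distinct rows and columns, one after another. The method returns the same output for $A^0$ and $A^1$, a contradiction.

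For a randomized method $q=1$. Run it on $A^0$ and $A^1$ with the same random bits. Both runs are accurate with probability at least $1/3$, and in that event the chosen position has been read. This holds for every position, so the expected cost on $A^0$ is at least $NJ/3$.

In both cases $card(IP)\ge NJ/4$. We now make two choices.

* Take $p'=p$ and $\varepsilon=\tau$, with $j$ maximal subject to $J^\theta\omega^{1+p}\le\tau^{1+p}$. Then (18) holds, $J\sim\delta^{-1/((1+p)a+\theta)}$ and $N\sim J^{a/a_0}$. Thus $NJ\sim\delta^{-\kappa_2}$.
* Take $p'=p_0$ and $\varepsilon=\omega$, with $j$ maximal subject to $J^\theta\omega^{p_0}\le\tau^p$. Then $\omega^p\le\omega^{p_0}\le\tau^p$, so (18) holds. Here $J\sim\sigma_{p_0}^{-p_0/(pa+\theta)}$ and $N\sim\sigma_{p_0}^{-1/a_0}$. Thus $NJ\sim\delta^{-\kappa_3}$.

*The exponent $\kappa_1$.* Define $\omega$ by $\omega^p=20K\sigma_p^p$, and let $j$ be maximal with $2^{-rj}\ge\omega$. Put $M=\dim V_j$ and $q=\lfloor M/2\rfloor$, so that $qM\sim\delta^{-\kappa_1}$. Choose a uniformly random injection $\iota:\{1,\dots,q\}\to\{1,\dots,M\}$ and independent random signs $e_m$. Put

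$$A=\omega\sum_{m=1}^qe_m\,\varphi_m\otimes\varphi_{\iota(m)},\qquad x^\dagger=\frac{\omega^p}{\sqrt q}\sum_{m=1}^qe_m\varphi_{\iota(m)}.$$

These equations belong to $\Phi^{r,\nu}_\gamma$ and share the same right-hand side. Suppose that the expected cost is at most $qM/5000$.

Condition on the random bits, the signs and all values of $\iota$ except $\iota(m)$. Then $\iota(m)$ is uniform on more than $M/2$ values, and the run does not depend on it until the nonzero entry of row $m$ is found. This entry is therefore among the first $M/100$ positions read in its row with probability at most $1/50$. The expected number of rows in which more positions are read is at most $q/50$. So, on average, at most $q/25$ nonzero entries are found.

Let $W$ count the $m$ for which the error in coordinate $\iota(m)$ is at least $\omega^p/\sqrt q$. Changing the sign of an entry that is not found leaves the output unchanged. Hence $\mathbb EW\ge0.48q$. But reliability gives $W\le q/400$ with probability at least $2/3$, so $\mathbb EW<0.34q$. This contradiction completes the proof. ∎

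The last part of the proof uses accuracy on $\Phi^{r,\nu}_\gamma$ only. Thus (2) is the optimal cost when $r$ and $\nu$ are both known, and the excess of $\kappa$ over $\kappa_1$ measures the price of not knowing them.

**Corollary** *Let $\nu=\nu_0>0$ and $r\ge r_0$.*

*(i) The optimal cost of reliable deterministic methods on $\Phi^{r,\nu}_\gamma$ has exactly the order (11). This is the geometric mean of the costs (2) for $r_0$ and for $r$.*

*(ii) Let $r_0\ge s/2$. A reliable randomized method can attain the cost (2) on $\Phi^{r,\nu}_\gamma$, up to logarithmic factors, if and only if*

$$(r-r_0)\max\{(2\nu+1)r,\ 4\nu r+s\}\le s\,r_0. \tag{19}$$

**Proof.** For $\theta=0$, both $\kappa_2$ and $\kappa_3$ equal the exponent in (11), so (i) follows from Theorems 1 and 3. For $\theta=1/2$, the inequalities $\kappa_2\le\kappa_1$ and $\kappa_3\le\kappa_1$ rearrange to the two conditions contained in (19). Theorems 2 and 3 then give (ii). ∎

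Since $\kappa\to\infty$ as $r_0\to0$, a method that is reliable for every $r_0>0$ cannot have polynomial cost on any of the smoother classes. Some prior bound on the smoothness of $A$ is therefore necessary.

## 6 An example

Take $s=1$, as for integral equations on an interval with a wavelet basis of sufficient order. For $r_0=1$ and $\nu=\nu_0=1/2$, condition (19) reads

$$r\le(1+\sqrt{17})/4\approx1.28.$$

In this range a randomized method pays only logarithmic factors for not knowing $r$. Every reliable deterministic method pays a power of $1/\delta$ as soon as $r>1$.

Table 1 lists further values. The column "earlier" gives the smaller of the exponents in (2), used with $(r_0,\nu_0)$, and (3), used with $(r_0,\nu)$.

| $r_0$ | $\nu_0$ | $r$ | $\nu$ | earlier | deterministic | randomized | $r,\nu$ known |
|---|---|---|---|---|---|---|---|
| 1 | 1/2 | 5/4 | 1/2 | 1 | 9/10 | 4/5 | 4/5 |
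| 1 | 1/2 | 2 | 1/2 | 1 | 3/4 | 7/10 | 1/2 |
| 2 | 1/8 | 4 | 1/8 | 4/5 | 3/5 | 6/11 | 2/5 |
| 1 | 0 | 5/4 | 1/4 | 5/3 | 6/5 | 16/15 | 16/15 |
| 1 | 0 | 2 | 1/4 | 5/3 | 1 | 1 | 2/3 |

*Table 1: Exponents of $1/\delta$ in $card(IP)$. In the first three rows the randomized exponent is $\kappa_1$, $\kappa_3$ and $\kappa_2$ respectively, so none of the three terms in (4) can be omitted.*

These values are asymptotic, and the constants in Section 4 have not been tuned for computation. The exact logarithmic factors in Theorem 2 and the randomized exponent for $r_0<s/2$ remain open.
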